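# How fast may the mini-batch grow? A sharp threshold for saddle point avoidance in stochastic gradient methods with line search

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic gradient method; Line search; Increasing mini-batch size; Strict saddle points

**Abstract.** We consider the stochastic gradient method whose mini-batch sizes $N_k$ follow a schedule fixed in advance and whose learning rate is found by an Armijo line search on the current mini-batch. Existing theory shows that the gradients vanish. We determine when the method also avoids strict saddle points. For real-analytic objectives, avoidance of every strict saddle with sampling noise in some unstable direction is guaranteed if and only if $\liminf_k \log N_k/\log k\le 4$. The positive result holds almost surely, from every starting point and for every maximal learning rate. For every faster schedule, including every geometric one, we construct an analytic problem in three variables on which the line search stabilizes a noisy strict saddle. Avoidance follows from a general estimate on the time spent near a saddle, in which the learning rate may depend arbitrarily on the current noise.

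## 1. Introduction

Training a learning model amounts to solving

$$\min_{x\in\mathbb R^d} f(x)\equiv\mathbb E[F(x,\xi)],\tag{1}$$

where $\xi$ is a random example. Finite sums correspond to $\xi$ uniform on $\{1,\dots,n\}$. Franchini, Porta, Ruggiero, Trombini and Zanni [1] propose a stochastic gradient descent (SGD) method for (1) that needs little tuning. A line search on the current mini-batch selects the learning rate, and the mini-batch size $N_k$ increases at an a priori rate.

Their analysis only asks $N_k$ to grow fast enough. It requires $\sum_k N_k^{-1}<\infty$ for stationarity, $\sum_k N_k^{-1/2}<\infty$ for convergence of the iterates on convex problems, and geometric growth for a linear rate. Their target applications are non-convex, however, and a stationary point may be a saddle. Sampling noise is what normally drives SGD away from saddles, and this method deliberately removes it. We ask whether the method still avoids saddles, and how quickly the noise may be removed.

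**Related works.** First-order guarantees for stochastic line searches are known under interpolation or strong growth [2,3] and under adaptive accuracy requirements [4]. The results of [1] need neither, but assume that the maximal learning rate is below $2/L$, where $L$ is the Lipschitz constant of $\nabla f$. Wang, Shanbhag and Xie [5,6] obtain first-order complexity bounds with large mini-batches and no knowledge of $L$. These guarantees do not exclude saddles.

Almost sure avoidance of saddles goes back to Pemantle [7] and to Brandière and Duflo [8]; see also [9–11]. That theory treats the noise as a martingale perturbation, up to negligible terms. A line search on the current mini-batch breaks this structure, because near a critical point the accepted learning rate depends on the noise at leading order.

For deterministic gradient descent, Lee et al. [12] prove avoidance from almost every starting point for a small constant step, and raise the question of line searches. Muşat and Boumal [13] prove avoidance for a modified Armijo rule with a generic initial step. We know of no earlier avoidance theorem for the mini-batch Armijo search.

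**Contributions.** Define the growth exponent of the schedule by

$$q=\liminf_{k\to\infty}\frac{\log N_k}{\log k}.$$

We prove the following for strict saddles at which the noise has an unstable component.

* For any rule that keeps the learning rate between two positive constants, summability of $\|\nabla f(x^{(k)})\|^p$, with $p\le2$, forces summability of $N_k^{-p/4}$ over the iterations spent near the saddle (Theorem 2.1).
* The Armijo method almost surely does not converge to such a saddle if $f\in C^\infty$ and $q<4$ (Theorem 2.2). If $f$ is analytic and $q\le4$, no such saddle is even a cluster point (Theorem 2.3). The maximal learning rate is arbitrary.
* For every schedule with $q>4$, avoidance fails on an analytic problem (Theorem 3.1).

The exponent has a simple explanation. A gradient step leaves the curved centre-stable manifold of the gradient flow by a distance of order $\|\nabla f\|^2$, which depends on the learning rate. By switching between learning rates, the line search can cancel perturbations of that size. The gradient can decay almost as slowly as $1/k$, so the noise $N_k^{-1/2}$ has to compete with $k^{-2}$.

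**Notations.** The starting point $x^{(0)}$ is deterministic, and $\mathcal F_k$ is generated by the mini-batches drawn before iteration $k$. We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $\mathcal F_k$. The letters $c,C$ denote positive constants that are independent of $k$ and may change from line to line. In pathwise arguments they may depend on the path.

**Outline of the paper.** Section 2 describes the algorithm and proves the avoidance results. Section 3 constructs a saddle that captures the iterates. Section 4 characterizes the safe schedules, and Section 5 concludes.

## 2. The general algorithm and its second-order convergence analysis

Let $\mathcal N_k$ consist of $N_k$ independent copies of $\xi$, independent of the past, and let $f_{\mathcal N_k}$ be the average of the corresponding losses. The iteration is

$$x^{(k+1)}=x^{(k)}-\alpha_kg_k,\qquad g_k=\nabla f_{\mathcal N_k}(x^{(k)}).\tag{2}$$

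> **Algorithm 1** (Selection of $\alpha_k$)
>
> Fix $0<\alpha_{min}\le\alpha_{max}$, an integer $M\ge0$ and $\beta,\gamma\in(0,1)$.
>
> STEP 1. Take an $\mathcal F_k$-measurable trial value $\alpha\in[\alpha_{min},\alpha_{max}]$.
>
> STEP 2. Replace $\alpha$ by $\beta\alpha$ as long as
> $$f_{\mathcal N_k}(x^{(k)}-\alpha g_k)>\max_{0\le j\le\min\{k,M\}}f_{\mathcal N_{k-j}}(x^{(k-j)})-\gamma\alpha\|g_k\|^2 .$$
>
> STEP 3. Return $\alpha_k=\alpha$.

The case $M=0$ is the monotone Armijo search. Step 1 covers both the restart from $\alpha_{max}$ and the warm start used in [1].

**Assumptions**

(A) $f$ is bounded below and of class $C^3$.

(B) Every $\nabla F(\cdot,\xi)$ is $L_{max}$-Lipschitz continuous.

(C) $\mathbb E[\nabla F(x,\xi)]=\nabla f(x)$ and $\mathbb E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\Sigma$ for all $x$.

(D) $\{N_k\}$ is deterministic and non-decreasing, and $\sum_k1/N_k<\infty$.

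(E) Either $M=0$, or $\alpha_{max}<2/L$.

By the Descent Lemma, every $\alpha\le2(1-\gamma)/L_{max}$ is accepted. Hence, as in [1, Lemma 2.2],

$$\tilde\alpha:=\min\{\alpha_{min},\,2\beta(1-\gamma)/L_{max}\}\le\alpha_k\le\alpha_{max}.\tag{3}$$

A *strict saddle* is a critical point $\bar x$ at which the Hessian has a negative eigenvalue. Let $\Pi$ be the orthogonal projector onto the sum of the negative eigenspaces. We call $\bar x$ *noisy* if $\Pi\nabla F(\bar x,\xi)$ is not almost surely zero, and denote the set of noisy strict saddles by $\mathcal S$. As in [8], one excited unstable direction is enough. Some such condition is needed, since the method never leaves a point where all sample gradients vanish.

We abbreviate

$$\sigma_k=N_k^{-1/2},\qquad h_k=\|\nabla f(x^{(k)})\|,\qquad e_k=g_k-\nabla f(x^{(k)}),$$

so that $\mathbb E_k\|e_k\|^2\le\Sigma\sigma_k^2$.

We first record two forms of the conditional Borel–Cantelli lemma. In the second, the events may depend on the whole future.

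**Lemma 2.1.**

*(i) If $X_k\ge0$, then a.s. $\sum_k\mathbb E_kX_k<\infty$ implies $\sum_kX_k<\infty$.*

*(ii) Let $v_k\ge0$ be finite and $\mathcal F_k$-measurable. Let $A_k\in\mathcal F_\infty$ satisfy $\mathbb P_k(A_k)\ge p_0>0$ on $\{v_k>0\}$. Then a.s. $\sum_kv_k1_{A_k}<\infty$ implies $\sum_kv_k<\infty$.*

**Proof.** (i) Let $\tau$ be the first $k$ with $\sum_{j\le k}\mathbb E_jX_j>R$. Since $\{j<\tau\}\in\mathcal F_j$, we have $\mathbb E\sum_{j<\tau}X_j\le R$. Let $R$ run through the integers.

(ii) For $E=\{\sum_kv_k1_{A_k}\le R\}$,

$$R\ge\mathbb E\sum_kv_k\mathbb P_k(E\cap A_k)\ge\mathbb E\sum_kv_k\big(p_0-\mathbb P_k(E^c)\big)^+ .$$

The last series is therefore a.s. finite. By Lévy's zero–one law, $\mathbb P_k(E^c)\to0$ a.s. on $E$, so $\sum_kv_k<\infty$ a.s. on $E$. Again let $R$ run through the integers. □

The next lemma provides the first-order information that we need; compare [1,5,6].

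**Lemma 2.2.** *Under (A)–(E) there are random variables $\zeta_k\ge\|e_k\|^2$ with $\mathbb E_k\zeta_k\le C\sigma_k^2$ such that*

$$f(x^{(k+1)})\le f(x^{(k)})-ch_k^2+\zeta_k.\tag{4}$$

*Consequently, a.s. $\sum_k\zeta_k<\infty$, the values $f(x^{(k)})$ converge, and $\sum_kh_k^2<\infty$.*

**Proof.** Suppose $M=0$, and set $\mathcal E=\nabla f_{\mathcal N_k}-\nabla f$. The acceptance test and Young's inequality give

$$\begin{aligned}f(x^{(k+1)})-f(x^{(k)})&\le-\gamma\alpha_k\|g_k\|^2+\int_0^{\alpha_k}\mathcal E(x^{(k)}-tg_k)^Tg_k\,dt\\&\le-\frac{\gamma\tilde\alpha}2\|g_k\|^2+\frac1{2\gamma}\int_0^{\alpha_{max}}\|\mathcal E(x^{(k)}-tg_k)\|^2dt .\end{aligned}$$

By (B),

$$\|\mathcal E(x^{(k)}-tg_k)\|\le\|\mathcal E(x^{(k)}-t\nabla f(x^{(k)}))\|+2L_{max}t\|e_k\|.$$

The point on the right is $\mathcal F_k$-measurable. By (C), the last integral therefore has conditional expectation at most $C\sigma_k^2$.

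Suppose instead that $\gamma'=1-L\alpha_{max}/2>0$. The Descent Lemma gives

$$f(x^{(k+1)})-f(x^{(k)})\le-\gamma'\alpha_k\|g_k\|^2+\alpha_ke_k^Tg_k\le-\frac{\gamma'\tilde\alpha}2\|g_k\|^2+C\|e_k\|^2.$$

In both cases (4) follows from $\|g_k\|^2\ge h_k^2/2-\|e_k\|^2$. By (D), $\sum_k\zeta_k<\infty$ a.s. The sequence $f(x^{(k)})+\sum_{j\ge k}\zeta_j$ is bounded below and decreases by at least $ch_k^2$ at step $k$. This proves the remaining claims. □

For later use, put

$$\Delta_k=f(x^{(k)})-\lim_jf(x^{(j)}),\qquad T_k=\sum_{j\ge k}\zeta_j,\qquad D_k=\Delta_k+T_k.$$

Then

$$D_k\downarrow0,\qquad D_k-D_{k+1}\ge ch_k^2.\tag{5}$$

Following [7–9], we measure the displacement from a centre-stable manifold.

**Lemma 2.3.** *Let $\bar x$ be a strict saddle. There are an open ball $\mathcal U$ centred at $\bar x$, a number $\lambda_0>0$ and a compactly supported $C^2$ map $y:\mathbb R^d\to\mathbb R^d$ with $Dy(\bar x)=\Pi$, such that $Y=-Dy\,\nabla f$ satisfies*

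$$Y^Ty\ge\lambda_0\|y\|^2,\qquad\|Y\|\le C\|y\|,\qquad\|y\|\le C\|\nabla f\|\qquad\text{on }\mathcal U.\tag{6}$$

**Proof.** Take $\bar x=0$. We apply the centre-stable manifold theorem [14, Ch. 5] to the $C^2$ vector field $-\nabla f$. It provides a $C^2$ map $\psi$ from a neighbourhood of $0$ in $\ker\Pi$ to the range of $\Pi$, with $\psi(0)=0$ and $D\psi(0)=0$, such that $\nabla f$ is tangent to its graph.

Near $0$, set $y(x)=\Pi x-\psi(x-\Pi x)$, and extend $y$ with a smooth cutoff. Then $Y$ is $C^1$ and vanishes on the graph near $0$. The point $x-y(x)$ lies on the graph, so

$$Y(x)=\int_0^1DY(x-ty(x))\,y(x)\,dt.$$

The matrix $DY(0)=-\Pi\nabla^2f(0)$ is positive definite on the range of $\Pi$, which contains $y(x)$. This gives the first two inequalities on a small ball. The third follows from $\lambda_0\|y\|\le\|Y\|\le C\|\nabla f\|$. □

The following theorem is the main tool. It uses nothing about the line search except (3).

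**Theorem 2.1.** *Assume (A)–(D), and let the $\alpha_k$ in (2) be arbitrary $\mathcal F_{k+1}$-measurable variables in a fixed interval $[\tilde\alpha,\alpha_{max}]\subset(0,\infty)$. Every $\bar x\in\mathcal S$ has an open neighbourhood $\mathcal V$ such that, for each $p\in(0,2]$, almost surely*

$$\sum_k\|\nabla f(x^{(k)})\|^p<\infty\quad\Longrightarrow\quad\sum_{k:\,x^{(k)}\in\mathcal V}N_k^{-p/4}<\infty .$$

**Proof.** *Step 1: the displacement is bounded by future noise and future gradients.* Let $R$ be the radius of $\mathcal U$. Choose a Lipschitz function $\chi$ with values in $[0,1]$ that equals $1$ within distance $R/2$ of $\bar x$ and vanishes outside $\mathcal U$. Write $y_k,Y_k,\chi_k$ for the values at $x^{(k)}$, and set

$$\eta_k=\chi_k\|y_k\|,\qquad\rho=(1+\tilde\alpha\lambda_0)^{-1}.$$

Taylor's formula gives

$$\|y_{k+1}-y_k-\alpha_kY_k+\alpha_kDy(x^{(k)})e_k\|\le C\|g_k\|^2.\tag{7}$$

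If $x^{(k)}\in\mathcal U$, then $\|y_k+\alpha_kY_k\|\ge\rho^{-1}\|y_k\|$ by (6). Therefore

$$\|y_k\|\le\rho\|y_{k+1}\|+C(\|e_k\|+\|g_k\|^2).$$

Multiply by $\chi_{k+1}$ and use $|\chi_k-\chi_{k+1}|\,\|y_k\|\le C\|g_k\|h_k$, which also follows from (6). We obtain

$$\eta_k\le\rho\eta_{k+1}+C_1(\|e_k\|+\|e_k\|^2+h_k^2).$$

This is trivially true when $x^{(k)}\notin\mathcal U$. Since $\{\eta_k\}$ is bounded, iteration yields

$$\eta_k\le C_1(Z_k+G_k),\qquad Z_k=\sum_{j\ge0}\rho^j(\|e_{k+j}\|+\|e_{k+j}\|^2),\qquad G_k=\sum_{j\ge0}\rho^jh_{k+j}^2 .$$

The schedule is non-decreasing, so $\mathbb E_kZ_k\le C_2\sigma_k$. Put $K=C_1(2C_2+1)$. By Markov's inequality, for $i\in\{k,k+1\}$,

$$\mathbb P_i(G_i\ge\sigma_k)\ge\tfrac12\quad\text{on }\{\eta_i\ge K\sigma_k\}.\tag{8}$$

*Step 2: the noise creates a displacement, whatever the learning rate.* By (6) and (7), there is $K'$ such that, for $x^{(k)}\in\mathcal U$,

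$$\|y_k\|\le K\sigma_k,\quad\|g_k\|^2\le4\sigma_k,\quad\|Dy(x^{(k)})e_k\|\ge K'\sigma_k\quad\Longrightarrow\quad\|y_{k+1}\|\ge K\sigma_k.\tag{9}$$

The vector $\bar e_k=\nabla f_{\mathcal N_k}(\bar x)$ is independent of $\mathcal F_k$. By the central limit theorem, $\Pi\bar e_k/\sigma_k$ tends in law to a centred Gaussian vector, which is non-zero because $\bar x$ is noisy. Hence there is $p_0>0$ such that, for all large $k$,

$$\mathbb P\big(\|\Pi\bar e_k\|\ge(K'+1)\sigma_k\big)\ge3p_0.$$

By (B), (C) and the Lipschitz continuity of $Dy$,

$$\mathbb E_k\|Dy(x^{(k)})e_k-\Pi\bar e_k\|^2\le C\|x^{(k)}-\bar x\|^2\sigma_k^2 .$$

Let $\mathcal V$ be an open ball about $\bar x$, of radius at most $R/4$, on which this bound is at most $p_0\sigma_k^2$. We also have $\mathbb P_k(\|e_k\|^2>\sigma_k)\le\Sigma\sigma_k\to0$. So there is $k_0$ such that, for $k\ge k_0$ and $x^{(k)}\in\mathcal V$, the event

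$$B_k=\{\|Dy(x^{(k)})e_k\|\ge K'\sigma_k,\ \|e_k\|^2\le\sigma_k\}$$

has conditional probability at least $p_0$. Increase $k_0$ so that $2\alpha_{max}\sqrt{\sigma_{k_0}}\le R/4$.

Let $A_k=\{G_k\ge\rho\sigma_k\}$. We claim that

$$\mathbb P_k(A_k)\ge p_0/2\qquad\text{if }k\ge k_0\text{ and }x^{(k)}\in\mathcal V.\tag{10}$$

If $h_k^2\ge\sigma_k$, then $A_k$ holds. If $\eta_k\ge K\sigma_k$, apply (8) with $i=k$. In the remaining case, $B_k$ implies $\|g_k\|^2\le4\sigma_k$ and $\chi_k=\chi_{k+1}=1$, so (9) gives $\eta_{k+1}\ge K\sigma_k$. Now apply (8) with $i=k+1$ and use $G_k\ge\rho G_{k+1}$.

*Step 3: summation.* Since $p/2\le1$,

$$\sum_k(\rho\sigma_k)^{p/2}1_{A_k}\le\sum_kG_k^{p/2}\le\frac1{1-\rho^{p/2}}\sum_kh_k^p .$$

The theorem follows from (10) and Lemma 2.1(ii), with $v_k=\sigma_k^{p/2}1_{\{k\ge k_0,\ x^{(k)}\in\mathcal V\}}$. □

We now return to Algorithm 1. Cover $\mathcal S$ by countably many neighbourhoods $\mathcal V$, and discard the null sets associated with them and with all rational $p$. Since $N_k$ is non-decreasing, $\sum_kN_k^{-p/4}<\infty$ implies that $kN_k^{-p/4}$ is bounded. Thus, on almost every path that converges to a point of $\mathcal S$,

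$$\sum_kh_k^p<\infty\quad\Longrightarrow\quad\sum_kN_k^{-p/4}<\infty\quad\Longrightarrow\quad q\ge4/p\qquad(p\in\mathbb Q\cap(0,2]).\tag{11}$$

To use values $p<2$, we need Yomdin's quantitative Sard theorem [15]. If $f$ is $C^\ell$ on a neighbourhood of a closed ball $B\subset\mathbb R^d$, there is $C$ such that, for every $\epsilon\in(0,1]$, the set $\{f(x):x\in B,\ \|\nabla f(x)\|\le\epsilon\}$ is covered by $C\epsilon^{-d/\ell}$ intervals of length $\epsilon$.

**Theorem 2.2.** *Assume (A)–(E). The probability that $\{x^{(k)}\}$ converges to a point of $\mathcal S$ is zero in each of the following cases:*

*(i) $\sum_kN_k^{-1/2}=\infty$;*

*(ii) $f\in C^\infty$ and $q<4$.*

**Proof.** Consider a path that converges to a point of $\mathcal S$. Lemma 2.2 and (11) with $p=2$ give $\sum_k\sigma_k<\infty$, which proves (i).

For (ii), the same fact gives $\sigma_k\le C/k$ and, by Lemma 2.1(i), $\sum_k\zeta_k/\sigma_k<\infty$. Hence $T_k\le C/k$.

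Fix $\ell$. For $\epsilon=2^{-j}$, consider the indices $k\ge1/\epsilon$ with $\epsilon/2<h_k\le\epsilon$. The path is bounded and $T_k\le C\epsilon$. By Yomdin's theorem, the corresponding numbers $f(x^{(k)})+T_k$ lie in $C\epsilon^{-d/\ell}$ intervals of length $C\epsilon$. By (5), any two of them differ by at least $c\epsilon^2$.

Counting also the indices $k<1/\epsilon$, at most $C\epsilon^{-1-d/\ell}$ indices satisfy $\epsilon/2<h_k\le\epsilon$. It follows that $\sum_kh_k^p<\infty$ for $p>1+d/\ell$. Since $\ell$ is arbitrary, (11) gives $q\ge4$. □

For analytic functions we can include $q=4$ and also exclude cluster points. We say that $f$ has *exponent* $\theta\in(\frac12,1)$ at a critical point $\bar x$ if

$$|f(x)-f(\bar x)|^\theta\le C\|\nabla f(x)\|\quad\text{for $x$ near }\bar x.\tag{12}$$

By Łojasiewicz's inequality [16], a real-analytic function has such an exponent at every critical point. The next lemma is a local, noisy version of the classical length argument; compare [17,18].

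**Lemma 2.4.** *Assume (A)–(E), and let $\mathcal V$ be open. Almost surely, if $\sum_{k:\,x^{(k)}\in\mathcal V}\sigma_k<\infty$ and some cluster point $\bar x\in\mathcal V$ satisfies (12), then $x^{(k)}\to\bar x$.*

**Proof.** By Lemma 2.1(i), the numbers $b_k=(\sigma_k+\zeta_k/\sigma_k)1_{\{x^{(k)}\in\mathcal V\}}$ are summable. By Lemma 2.2, $\bar x$ is critical and $\Delta_k=f(x^{(k)})-f(\bar x)$. Take a ball $B\subset\mathcal V$ about $\bar x$ on which (12) holds and $\|\nabla f\|\le1$. Define

$$\Psi_k(t)=\int_0^t\frac{ds}{\max\{|s|^\theta,\sigma_k\}} .$$

Suppose $x^{(k)}\in B$, and let $c$ be the constant in (4). For $s\in[\Delta_k-ch_k^2,\Delta_k]$ we have $|s|^\theta\le C_3h_k$, with $C_3\ge1$. Treating $h_k\ge\sigma_k$ and $h_k<\sigma_k$ separately, we find

$$\Psi_k(\Delta_k)-\Psi_k(\Delta_k-ch_k^2)\ge(c/C_3)(h_k-\sigma_k).$$

The function $\Psi_k$ is increasing and $\sigma_k^{-1}$-Lipschitz. Moreover $\|e_k\|\le\sqrt{\zeta_k}\le b_k$. Using (4), we get

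$$\|x^{(k+1)}-x^{(k)}\|\le\alpha_{max}(h_k+\|e_k\|)\le C_4\big(\Psi_k(\Delta_k)-\Psi_k(\Delta_{k+1})\big)+Cb_k.\tag{13}$$

Let $d_K=\sup_{k\ge K}|\Delta_k|$. The derivatives $\Psi_k'(s)$ are even, non-decreasing in $k$, and bounded by $|s|^{-\theta}$. Consequently $d_K^{1-\theta}/(1-\theta)$ bounds both $|\Psi_k(\Delta_k)|$ for $k\ge K$ and

$$\sum_{k\ge K}|\Psi_{k+1}(\Delta_{k+1})-\Psi_k(\Delta_{k+1})|.$$

Summing (13), the length of the path from time $K$ up to and including its first step out of $B$ is at most

$$C\Big(d_K^{1-\theta}+\sum_{k\ge K}b_k\Big),$$

which tends to zero as $K\to\infty$. Choose $K$ along a subsequence with $x^{(K)}\to\bar x$. For large such $K$ the path never leaves $B$, and the same bound shows that it converges to $\bar x$. □

**Theorem 2.3.** *Assume (A)–(E). Almost surely, the iterates have no cluster point $\bar x\in\mathcal S$ at which $f$ has an exponent $\theta$ with*

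$$q<\frac{4\theta}{2\theta-1}.$$

*In particular, if $f$ is real-analytic and $q\le4$, then almost surely no point of $\mathcal S$ is a cluster point.*

**Proof.** We may assume $q<\infty$. Consider a path with a cluster point $\bar x\in\mathcal S$ of exponent $\theta$. Theorem 2.1 with $p=2$ and Lemma 2.4 show that $x^{(k)}\to\bar x$. Thus (11) applies, and $q\ge2$.

Set $q'=3q/4>1$. Then $\sum_kk^{q'-1}/N_k<\infty$. Hence a.s. $\sum_kk^{q'-1}\zeta_k<\infty$, and $T_k\le Ck^{1-q'}$. We claim that, for large $k$,

$$D_{2k}\le2T_k+Ck^{-1/(2\theta-1)}.\tag{14}$$

Indeed, if $D_{2k}>2T_k$, then $\Delta_j\ge D_j/2>0$ for $k\le j<2k$. By (5) and (12), $D_j-D_{j+1}\ge cD_j^{2\theta}$. Convexity gives $D_{j+1}^{1-2\theta}-D_j^{1-2\theta}\ge(2\theta-1)c$, and summation proves (14).

Let $\kappa=\min\{q',\,2\theta/(2\theta-1)\}>1$. By (5) and (14), $\sum_{j\ge k}h_j^2\le Ck^{1-\kappa}$. For $p\le2$, Hölder's inequality yields

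$$\sum_{j=k}^{2k-1}h_j^p\le Ck^{1-p\kappa/2}.$$

Summing over dyadic $k$ shows that $\sum_jh_j^p<\infty$ for $p\in(2/\kappa,2]$. By (11),

$$q\ge2\kappa=\min\Big\{\frac{3q}2,\ \frac{4\theta}{2\theta-1}\Big\}.$$

This forces $q\ge4\theta/(2\theta-1)$. The last assertion follows because this quantity exceeds $4$. □

## 3. A specific problem: a noisy saddle that captures the iterates

We now show that the restriction on $q$ is necessary. Symbols introduced in this section are local to it.

**Theorem 3.1.** *Let $M=0$, $\beta\in(0,1)$ and $\gamma\in(0,\frac12)$, and start every line search from a given $\alpha_{max}>0$. Let $m\ge4$ be an integer, let the schedule satisfy $q>4m/(m-1)$, and let $\epsilon>0$.*

*There are real-analytic functions $f_1,f_2$ on $\mathbb R^3$, satisfying (A)–(C) and with coercive mean $f$, and a point $\bar x\in\mathcal S$ of exponent $\theta=m/(m+1)$, such that*

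$$\mathbb P(x^{(k)}\to\bar x)\ge1-\epsilon$$

*for every starting point in a non-empty open set.*

Since $4m/(m-1)=4\theta/(2\theta-1)$, the bound in Theorem 2.3 is sharp for each of these exponents.

In the construction, the iterates creep along a circular ridge and oscillate in a third direction. Every second line search is almost exactly tied. The displacement from the ridge breaks the tie, and the resulting choice pushes the iterates back. The invariant region argument in Step 5 is of the kind used for sigma–delta modulators [19].

**Proof.** Rescaling the losses reduces the statement to $\alpha_{max}=1$.

*Step 1: the functions.* Near $\bar x=(1,0,0)$, use coordinates $(w,s,u)$ defined by

$$x=\big((1+u)\cos w,\ (1+u)\sin w,\ s\big).$$

Put $\lambda=1+1/\beta$ and $\mu=1/200$. Define

$$\phi(w,s)=\frac{w^{m+1}}{m+1}+\frac{\lambda-mw^{m-1}}2s^2+\frac{a_0+b_0w^2}2w^{2m-2}s^2+\frac{a_1+b_1w^2}3w^{m-2}s^3 .$$

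The affine functions $a(r)=a_0+a_1r$ and $b(r)=b_0+b_1r$ will be chosen in Step 4.

Let $p_0$ and $p_1$ be the Taylor polynomials in $x$ at $\bar x$, of degree $J=3m+1$, of $\phi-\mu u^2/2$ and of $u$, respectively. With $\chi(x)=\exp(-\|x-\bar x\|^{2J})$ and $\varsigma\in(0,1]$, set

$$f=\chi p_0+(1-\chi)\|x-\bar x\|^2,\qquad f_{1,2}=f\pm\varsigma\chi p_1 .$$

These functions are analytic and have bounded Hessians. The variance is bounded and $f$ is coercive. The point $\bar x$ is critical, with Hessian $\operatorname{diag}(-\mu,0,\lambda)$ and sample gradients $(\pm\varsigma,0,0)$. Thus $\bar x\in\mathcal S$. Near $\bar x$,

$$|f|\le C(|w|^{m+1}+s^2+u^2),\qquad\|\nabla f\|\ge c(|w|^m+|s|+|u|),$$

which gives the exponent $m/(m+1)$.

Near $\bar x$, every mini-batch function has the form

$$f_{\mathcal N}=\phi(w,s)-\frac\mu2u^2+zu+\mathcal E,\qquad\|\nabla\mathcal E(x)\|\le C\|x-\bar x\|^{3m+1}.\tag{15}$$

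Here $z$ is $\varsigma$ times an average of independent random signs, and $C$ does not depend on $z$ or $\varsigma$.

*Step 2: one trial step.* For $w>0$, introduce

$$t=w^{m-1},\qquad\delta=w^{2m},\qquad r=s/w^m,\qquad U=u/\delta .$$

All $O$ and $o$ terms below are uniform for bounded $(r,U)$, as $w\downarrow0$ and $z/\delta\to0$. Note that $\delta=o(t^2)$, and that $t^3=o(\delta)$ because $m\ge4$. Writing "poly" for a polynomial in $(w,r)$, we have

$$\phi_w=w^m(1+t^2\,\mathrm{poly}),\qquad\phi_s=w^mr\,[\lambda-mt+t^2a(r)+\delta b(r)].$$

With $g=\nabla f_{\mathcal N}(x)$, a trial value $\alpha\in\{1,\beta\}$ is accepted exactly when

$$H_\alpha:=f_{\mathcal N}(x-\alpha g)-f_{\mathcal N}(x)+\gamma\alpha\|g\|^2\le0.$$

Gradients and step lengths are $O(w^m)$. The term $\mathcal E$ therefore moves the trial point by $O(w^{3m+1})$ and changes $H_\alpha$ by $O(w^{4m+1})=o(\delta^2)$. These effects are absorbed in the errors below.

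Apart from $\mathcal E$, the angular and radial components of $g$ are $g_w=\phi_w/(1+u)$ and $g_u=-\mu u+z$. The trial point has coordinates

$$w_+=w-\arctan\frac{\alpha g_w}{1+u-\alpha g_u},\qquad s_+=s-\alpha\phi_s,\qquad1+u_+=\sqrt{(1+u-\alpha g_u)^2+\alpha^2g_w^2}.$$

Expanding gives

$$w_+=w-\alpha\phi_w+\alpha w^m\delta\big[(2+\alpha\mu)U+\tfrac{\alpha^2}3+o(1)\big]=w\big(1-\alpha t+O(t^3)\big),\tag{16}$$

$$U_+=(1+\alpha\mu)U+\tfrac{\alpha^2}2+o(1),\tag{17}$$

$$r_+=r\,\frac{1-\alpha[\lambda-mt+t^2a(r)+\delta b(r)]}{(1-\alpha t)^m}+o(\delta).\tag{18}$$

Let $H^0_\alpha=\phi(w-\alpha\phi_w,s-\alpha\phi_s)-\phi(w,s)+\gamma\alpha(\phi_w^2+\phi_s^2)$. With $\lambda_t=\lambda-mt$, substitution yields

$$\frac{H_\alpha^0}{\alpha\delta}=-(1-\gamma)+\frac{m\alpha}2t+\lambda_t^2\Big(\frac{\alpha\lambda_t}2-1+\gamma\Big)r^2+t^2\,\mathrm{poly}.\tag{19}$$

By (16) and (17), $H_\alpha=H^0_\alpha+O(\delta^2)$. More precisely,

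$$H_1=H_1^0+2(1-\gamma)\delta^2\big(Q(U)+o(1)\big),\tag{20}$$

where

$$2(1-\gamma)Q(U)=\Big[(2+\mu)U+\frac13\Big]-\frac\mu2\Big[\big((1+\mu)U+\tfrac12\big)^2-U^2\Big]+\gamma\big[\mu^2U^2-2U\big].$$

The three terms come from the correction in (16), from the change in $-\mu u^2/2$, and from $\|g\|^2$. Differentiating and using $2(1-\gamma)>1$, we obtain

$$|Q'(U)-1|\le3\mu\qquad\text{for }\mu|U|\le1.\tag{21}$$

*Step 3: the tie.* Define $r_0>0$ by

$$\lambda^2(\lambda/2-1+\gamma)r_0^2=1-\gamma.$$

At $w=0$, expression (19) for $\alpha=1$ is negative when $|r|<r_0$ and positive when $|r|>r_0$. For $\alpha=\beta$ it is negative throughout $|r|\le r_0/\beta$. Indeed, it is affine in $r^2$ and negative at $r=0$, and negativity at $|r|=r_0/\beta$ reads

$$\gamma-\frac{1-\beta}2<\beta^2\Big(\gamma+\frac{1-\beta}{2\beta}\Big),$$

which is equivalent to $\gamma<1/2$.

We have $1-\lambda=-1/\beta$ and $1-\beta\lambda=-\beta$. Starting with $r$ close to $r_0$, the next two iterations therefore follow one of two patterns:

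| Pattern | First test | Learning rates | Values of $r$ to leading order |
|---|---|---|---|
| $\omega=+1$ | $H_1\le0$ | $1$, then $\beta$ | $r_0\to-r_0/\beta\to r_0$ |
| $\omega=-1$ | $H_1>0$ | $\beta$, then $1$ | $r_0\to-\beta r_0\to r_0$ |

By the implicit function theorem, the zero set of (19) for $\alpha=1$ near $(w,r)=(0,r_0)$ is a curve $r=\varrho(w)$, with

$$\log\varrho(w)=\log r_0+\ell t+t^2\psi(w).\tag{22}$$

Here $\psi$ is analytic and $\ell$ depends only on $m,\beta,\gamma$. Define

$$R=\delta^{-1}\log\big(r/\varrho(w)\big).$$

For bounded $(R,U)$, equations (19) and (20) give

$$H_1=2(1-\gamma)\delta^2\big(R+Q(U)+o(1)\big).\tag{23}$$

*Step 4: two iterations.* Let $(R,U)$ be bounded, and use hats for values after two iterations. Applying (17) twice gives

$$\hat U=(1+\nu)U+\bar\tau+\omega\tau+o(1),\tag{24}$$

where

$$1+\nu=(1+\mu)(1+\beta\mu),\qquad\tau=\frac{\mu\beta(1-\beta)}4,\qquad\bar\tau=\frac{1+\beta^2}2+\frac{\mu\beta(1+\beta)}4 .$$

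Put $\kappa_\alpha=\alpha/(\alpha\lambda-1)$, so that $\kappa_1=\beta$ and $\kappa_\beta=1$. Taking logarithms in (18),

$$\log\Big|\frac{r_+}r\Big|=\log(\alpha\lambda-1)+m(\alpha-\kappa_\alpha)t+\frac m2(\alpha^2-m\kappa_\alpha^2)t^2+\kappa_\alpha\big(t^2a(r)+\delta b(r)\big)+o(\delta).$$

We add this identity over the two iterations, using $t_+=t-(m-1)\alpha t^2+O(t^3)$. In both patterns, the terms of orders $1$ and $t$ cancel. The values of $r$ differ from those in the table by $O(t)$. By (16) and (22), $\log\varrho$ changes by $-\ell(m-1)(1+\beta)t^2+O(t^3)$. Hence $\log(r/\varrho)$ changes by

$$t^2(k_\omega+\mathcal L_\omega a)+\delta\,\mathcal L_\omega b+o(\delta),$$

where $k_{\pm1}$ depend only on $m,\beta,\gamma$, and

$$\mathcal L_{+1}a=\beta a(r_0)+a(-r_0/\beta),\qquad\mathcal L_{-1}a=a(r_0)+\beta a(-\beta r_0).$$

Both functionals take the value $1+\beta$ on the constant function $1$. On the function $r$ they take the distinct values $r_0(\beta-1/\beta)$ and $r_0(1-\beta^2)$. They are therefore linearly independent on affine functions, and we can choose $a$ and $b$ so that

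$$\mathcal L_\omega a=-k_\omega,\qquad\mathcal L_\omega b=-\omega\tau/2\qquad(\omega=\pm1).$$

Since $\hat\delta/\delta\to1$, this choice gives

$$\hat R=R-\omega\tau/2+o(1).\tag{25}$$

*Step 5: an invariant region.* Let $U_*=-\bar\tau/\nu$, which satisfies $\mu|U_*|\le\frac12+\frac\mu4$. Set

$$X=\frac{U-U_*}\tau,\qquad Y=\frac{R+Q(U_*)}\tau,\qquad S=X+Y,\qquad W=X+2Y.$$

Then $X=2S-W$, and (24) and (25) become

$$\hat S=S+\frac\omega2+\nu X+o(1),\qquad\hat W=(1-\nu)W+2\nu S+o(1).$$

Suppose $|S|\le1$ and $|W|\le3$. Then $|X|\le5$ and $\mu|U|\le1$. By (21),

$$\big|\tau^{-1}(R+Q(U))-S\big|\le15\mu<\tfrac18 .$$

By (23), $\omega=-\operatorname{sign}S$ whenever $|S|\ge1/8$, provided $w$ and $z/\delta$ are small. In all cases, then, $|S+\omega/2|\le5/8$. Since $0<\nu<1/40$,

$$|\hat S|\le\tfrac34+o(1),\qquad|\hat W|\le3-\nu+o(1).$$

It follows that there are $\bar w,\vartheta>0$, independent of $\varsigma$, for which

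$$\mathcal T=\{0<w\le\bar w,\ r>0,\ |S|\le1,\ |W|\le3\}$$

is mapped into itself by any two iterations during which $|z|\le\vartheta w^{2m}$. By (16), after decreasing $\bar w$ we also have, at each of these iterations,

$$\beta\le w_+^{1-m}-w^{1-m}\le m.\tag{26}$$

*Step 6: the noise.* Start in the interior of $\mathcal T$ with $w>\bar w/2$. These points form a non-empty open set. Put

$$\underline w_k=\big((\bar w/2)^{1-m}+mk\big)^{-1/(m-1)},$$

and let $\Omega$ be the event that $|z_k|\le\vartheta\underline w_k^{2m}$ for all $k$.

On $\Omega$, induction using (26) shows that $w_k\ge\underline w_k$ for all $k$ and that every even iterate lies in $\mathcal T$. The lower bound in (26) gives $w_k\to0$. As $r$ and $U$ stay bounded, $x^{(k)}\to\bar x$.

Finally, Hoeffding's inequality gives

$$\mathbb P(\Omega^c)\le2\sum_k\exp\Big(-\frac{\vartheta^2N_k\underline w_k^{4m}}{2\varsigma^2}\Big).$$

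Because $q>4m/(m-1)$, the product $N_k\underline w_k^{4m}$ grows at least like a positive power of $k$. By dominated convergence the sum tends to zero as $\varsigma\downarrow0$. Choose $\varsigma$ so that $\mathbb P(\Omega^c)\le\epsilon$. □

**Remark 3.1.** If $q>6$, the noise can be given a positive definite covariance. Add to each sample an independent term $\varsigma v^Tx$, with $v$ uniform on $\{\pm1\}^3$. The mini-batch average of these terms can be included in $\mathcal E$ as long as its gradient has norm at most $\underline w_k^{3m+1}$. Choose $m$ with $q>(6m+2)/(m-1)$. Hoeffding's inequality, used as in Step 6, shows that this bound holds for all $k$ with probability tending to one as $\varsigma\downarrow0$.

## 4. Selection of the mini-batch size

The two preceding sections identify the safe schedules exactly.

**Theorem 4.1.** *Let $\{N_k\}$ satisfy (D). Consider the monotone line search started from $\alpha_{max}$, with any $\alpha_{max}>0$, $\beta\in(0,1)$ and $\gamma\in(0,\frac12)$. The following are equivalent:*

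*(i) $\liminf_k\log N_k/\log k\le4$;*

*(ii) for every problem satisfying (A)–(C) with $f$ real-analytic, and every starting point, almost surely no noisy strict saddle is a cluster point of the iterates.*

**Proof.** Theorem 2.3 shows that (i) implies (ii). If $q>4$, choose $m\ge4$ with $4m/(m-1)<q$ and apply Theorem 3.1. □

**Corollary 4.1.** *Assume (A)–(E). Let $f$ be real-analytic and coercive, and suppose that all its strict saddles are noisy. If $N_k=\lceil N_0(k+1)^q\rceil$ with $2<q\le4$, then the iterates converge almost surely to a point $x^*$ with*

$$\nabla f(x^*)=0,\qquad\nabla^2f(x^*)\succeq0.$$

*For $1<q\le2$, they are almost surely bounded and all their cluster points have these two properties.*

**Proof.** Lemma 2.2 and coercivity give boundedness and criticality of the cluster points. Theorem 2.3 excludes negative eigenvalues. If $q>2$, then $\sum_k\sigma_k<\infty$, and Lemma 2.4 with $\mathcal V=\mathbb R^d$ gives convergence. □

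The noise hypothesis can always be enforced. It suffices to add to each sample a term $v^Tx$, where $v$ is an independent centred Gaussian vector with an arbitrarily small positive definite covariance. This leaves $f$ unchanged and costs one random vector per iteration.

## 5. Conclusions

First-order theory only asks the mini-batch to grow fast enough. With a line search, second-order convergence also imposes an upper limit. Among polynomial schedules satisfying the summability condition of [1], those that are safe on all analytic problems are exactly $N_k\asymp k^q$ with $1<q\le4$. A geometric schedule continued indefinitely has no such guarantee, however close its ratio is to one.

These results are asymptotic and concern independent sampling with unbounded mini-batches, so they do not cover the capped, epoch-based implementation in [1]. The problem in Section 3 is tuned to the line search parameters, and we do not claim that such traps are typical. Two questions remain open. One is the exact threshold when the noise is non-degenerate in every direction, which our results place between $4$ and $6$. The other is the behaviour of the non-monotone search when $\alpha_{max}\ge2/L$.

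## References

[1] G. Franchini, F. Porta, V. Ruggiero, I. Trombini, L. Zanni, A stochastic gradient method with variance control and variable learning rate for Deep Learning, J. Comput. Appl. Math. 451 (2024) 116083.

[2] S. Vaswani, A. Mishkin, I. Laradji, M. Schmidt, G. Gidel, S. Lacoste-Julien, Painless stochastic gradient: interpolation, line-search, and convergence rates, Adv. Neural Inf. Process. Syst. 32 (2019).

[3] J. Zhang, Q. Shi, Y. Gu, Stochastic heavy ball with Polyak step size and Armijo line search: a general convergence analysis, 2026, arXiv:2609.36668.

[4] C. Paquette, K. Scheinberg, A stochastic line search method with expected complexity analysis, SIAM J. Optim. 30 (2020) 349–376.

[5] Q. Wang, U.V. Shanbhag, Y. Xie, A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals, 2025, arXiv:2512.14979.

[6] Q. Wang, U.V. Shanbhag, Y. Xie, A Stochastic LineseArch Method (SLAM) for minimizing expectation residuals: weakening boundedness of gradient, 2026, arXiv:2610.37947.

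[7] R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990) 698–712.

[8] O. Brandière, M. Duflo, Les algorithmes stochastiques contournent-ils les pièges?, Ann. Inst. H. Poincaré Probab. Statist. 32 (1996) 395–427.

[9] M. Benaïm, Dynamics of stochastic approximation algorithms, in: Séminaire de Probabilités XXXIII, Springer, 1999, pp. 1–68.

[10] P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher, On the almost sure convergence of stochastic gradient descent in non-convex problems, Adv. Neural Inf. Process. Syst. 33 (2020).

[11] A. Barakat, P. Bianchi, W. Hachem, S. Schechtman, Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance, Electron. J. Stat. 15 (2021) 3892–3947.

[12] J.D. Lee, M. Simchowitz, M.I. Jordan, B. Recht, Gradient descent only converges to minimizers, in: Conference on Learning Theory, 2016, pp. 1246–1257.

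[13] A.-A. Muşat, N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, 2025, arXiv:2507.13804.

[14] L.P. Shilnikov, A.L. Shilnikov, D.V. Turaev, L.O. Chua, Methods of Qualitative Theory in Nonlinear Dynamics, Part I, World Scientific, 1998.

[15] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, Math. Ann. 264 (1983) 495–515.

[16] S. Łojasiewicz, Ensembles semi-analytiques, IHES, 1965.

[17] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[18] S. Dereich, S. Kassing, Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes, 2021, arXiv:2102.09385.

[19] I. Daubechies, R. DeVore, Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order, Ann. of Math. 158 (2003) 679–710.
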